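# A Directional Extension of the Forcing Function Approach to Convergence Analysis

Claude

*Autonomous unpublished manuscript*

## Abstract

Meyer's forcing function theorem gives convergence of a bounded sequence of iterates when the stationary points are isolated. We keep his other hypotheses and replace isolation by a weaker condition: a Kurdyka–Łojasiewicz-type inequality is needed only along enough directions to separate every pair of opposite directions.

Sharper results are obtained for sequences with quadratic sufficient decrease. If the objective is a $C^\infty$ function plus a lower semi-continuous semi-algebraic function, a bounded sequence converges unless, at a residual set of its accumulation points, the optimality indicator vanishes to infinite order along a great semicircle of directions. In dimension at least three this condition on the directions is exact. For an unconstrained $C^\infty$ objective, the sequence has finite length if the Taylor series at one accumulation point has a complex critical locus of dimension at most one. The Kurdyka–Łojasiewicz inequality may fail at such a point.

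## Contents

1. Introduction
2. The Directional Approach
3. Steps Taken near a Curve
4. Convergence Theorems for Flat Directions
5. A Condition on the Taylor Series
6. Conclusions

References

Appendix

## 1. Introduction

Two approaches are in common use for proving that the whole sequence of iterates of a monotonic algorithm converges. The first is topological. Meyer [17, Theorem 2.4 and Corollary 2.5] shows that a forcing function and a damping hypothesis make the accumulation points a connected set of stationary points, so that convergence follows when stationary points are isolated. (See also [18], [20], and, for dynamical systems with one neutral direction, [9], [13].) The second approach allows a continuum of stationary points, but requires the Kurdyka–Łojasiewicz (KL) inequality throughout a neighborhood of an accumulation point (see, for example, [1], [2], [3], [15]). Some additional hypothesis is unavoidable, since bounded gradient iterates of a smooth function need not converge [4].

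This paper examines the *directions* along which the second approach fails, and applies a connectedness argument to those directions. Section 2 does so in Meyer's full generality, and gives a convergence test that contains both his test and the KL test for sequences of his type. Sections 3–5 assume a quadratic decrease and a smooth objective, possibly with a semi-algebraic term added. They give an exact criterion in terms of directions when $n\ge3$ (Theorem 4.2) and a finite length theorem requiring only a finite part of one Taylor series in the unconstrained case (Theorem 5.1). Comparisons with earlier theorems are collected in the Appendix.

Throughout, $\{x_i\}$ is a sequence in $\mathbb R^n$, $\sigma_i=\|x_{i+1}-x_i\|$, and $K$ is the set of accumulation points. The open ball is denoted by $B(z,r)$, and $\operatorname{dir}(y)=y/\|y\|$.

A *continuum* is a compact connected set with more than one point. Every non-empty relatively open subset of a continuum contains a continuum [19, Ch. V]. If $\{x_i\}$ is bounded and $\sigma_i\to0$, then $K$ is a point or a continuum [20]. A subset of $K$ is *residual* if its complement in $K$ is a countable union of sets nowhere dense in $K$. By Baire's theorem it is then dense in $K$.

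## 2. The Directional Approach

For $A\subseteq\mathbb R^n$, let $D(A,z)$ be the set of all limits of $\operatorname{dir}(x-z)$ as $x\to z$ through $A\setminus\{z\}$. This is a compact subset of the unit sphere. A continuum in the sphere will be called *antipodal* if it contains a pair $e,-e$. We begin with three lemmas that make no reference to an objective function.

**Lemma 2.1:** If $z\in K$ has a neighborhood $U$ such that $\sum_{x_i\in U}\sigma_i<\infty$, then $\sum_i\sigma_i<\infty$ and $x_i\to z$.

**Proof:** Choose $r$ with $B(z,2r)\subseteq U$. Choose $j$ such that $\|x_j-z\|<r$ and the part of the sum with $i\ge j$ is less than $r$. By induction, $x_i\in B(z,2r)$ for all $i\ge j$. □

Now let $K$ be compact. For $z\in K$, define $\Pi_r(A,z)$ to be the closure of

$$\{\operatorname{dir}(x-w)\mid x\in A\cap B(z,r),\ w\in K\cap B(z,r),\ x\ne w\},$$

and put $\Pi(A,z)=\bigcap_{r>0}\Pi_r(A,z)$. The next lemma is a form of Choquet's theorem on contingents and paratingents ([10], [22]).

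**Lemma 2.2:** For any $A$, the inclusion $\Pi(A,z)\subseteq D(A,z)$ holds for all $z$ in a residual subset of $K$.

**Proof:** Let $V$ range over a countable base of open subsets of the sphere, and $m$ over the positive integers. Let $K(V,m)$ be the set of $w\in K$ for which no $x\in A$ satisfies both $0<\|x-w\|<1/m$ and $\operatorname{dir}(x-w)\in V$. This set is closed, so its boundary relative to $K$ is nowhere dense.

Let $z$ lie on none of these boundaries, and let $e\notin D(A,z)$. Then $z\in K(V,m)$ for some $m$ and some $V$ containing $e$. Hence $z$ is interior to $K(V,m)$ relative to $K$, and $\Pi_r(A,z)$ misses $V$ for small $r$. □

**Lemma 2.3:** Let $K$ be a continuum that is disjoint from $A$ and contained in the closure of $A$. Then $\Pi(A,z)$ contains an antipodal continuum for every $z\in K$.

**Proof:** Fix $r>0$ and write $\Pi_r=\Pi_r(A,z)$. Take a continuum $L\subseteq K\cap B(z,r)$. Since points of $L$ are limits of points of $A$, we have $\operatorname{dir}(y-w)\in\Pi_r$ for all distinct $y,w\in L$. Choose distinct $p,q\in L$, and let $e=\operatorname{dir}(p-q)$.

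Suppose that $e$ and $-e$ lie in different components of $\Pi_r$. Then $\Pi_r$ is a disjoint union of compact sets $\Pi'$ and $\Pi''$ with $e\in\Pi'$ and $-e\in\Pi''$. For $x\in A\cap B(z,r)$, the connected set $\{\operatorname{dir}(x-w)\mid w\in L\}$ lies in just one of them. Given $y\in L$, let $x\to y$ along a sequence in $A$ for which this is always the same one. It follows that

$$\{\operatorname{dir}(y-w)\mid w\in L,\ w\ne y\}$$

lies entirely in $\Pi'$ or entirely in $\Pi''$.

This divides the points $y\in L$ into two classes. Each class is open in $L$, because the class of $y$ is determined by $\operatorname{dir}(y-w)$ for any one $w\neq y$, and this vector is continuous in $y$. But $p$ is in the first class and $q$ is in the second, contradicting the connectedness of $L$.

Thus every $\Pi_{1/j}$ contains an antipodal continuum. A subsequence of these continua converges in the Hausdorff metric, and its limit is an antipodal continuum in $\Pi(A,z)$. □

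We now introduce the hypotheses of [17, Corollary 2.5], omitting the isolation of stationary points. A function is *null-continuous* if it vanishes at the limit of every convergent sequence along which it tends to $0$. Assume that:

- $\{x_i\}$ is a bounded sequence in a closed set $G$, and $\phi:G\to\mathbb R$ is lower semi-continuous (l.s.c.);
- $\delta:G\to[0,\infty)$ is null-continuous, with zero set $\Omega^*$;
- $\rho:G\to[0,\infty)$ vanishes and is continuous at each point of $\Omega^*$;
- $\mu:\mathbb R^n\to[0,\infty)$ is null-continuous and positive away from the origin;
- for all $i$,

$$\phi(x_i)-\phi(x_{i+1})\ge\delta(x_i),\qquad \rho(x_i)\ge\mu(x_i-x_{i+1}).\tag{2.1}$$

By [17, Lemma 2.2 and Theorem 2.4], $K\subseteq\Omega^*$ and $\sigma_i\to0$. The limit $c=\lim\phi(x_i)$ is finite, and $\phi\le c$ on $K$.

Let $\lambda:G\to[0,\infty)$ be any function with $\sigma_i\le\lambda(x_i)$ for all $i$. (When $\mu$ is the norm, one may take $\lambda=\rho$.) Let $\psi:[0,\eta)\to\mathbb R$ be any continuous concave function that is $C^1$ on $(0,\eta)$ with $\psi'>0$. Define

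$$A=\{x\in G\mid 0<\phi(x)-c<\eta,\ \ \lambda(x)>\psi'(\phi(x)-c)\,\delta(x)\}.\tag{2.2}$$

This is the set on which the forcing function analog of the KL inequality fails.

**Theorem 2.4:** Under these hypotheses, either $\{x_i\}$ converges, or $K$ is a continuum and $D(A,z)$ contains an antipodal continuum for every $z$ in a residual subset of $K$.

**Proof:** Suppose that $\{x_i\}$ does not converge, so that $K$ is a continuum. Put $t_i=\phi(x_i)-c$. If some $t_j=0$, then for $i\ge j$ we would have $\delta(x_i)=0$, hence $\rho(x_i)=0$, and hence $x_{i+1}=x_i$. Therefore $0<t_i<\eta$ for all large $i$. For such $i$, if $x_i\notin A$, concavity gives

$$\sigma_i\le\psi'(t_i)(t_i-t_{i+1})\le\psi(t_i)-\psi(t_{i+1}).$$

Thus $\sum_{x_i\notin A}\sigma_i<\infty$. By Lemma 2.1, every neighborhood of every point of $K$ meets $A$. Also $A\cap K=\emptyset$, since $\phi\le c$ on $K$. Now apply Lemmas 2.3 and 2.2. □

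**Corollary 2.5:** Under the same hypotheses, let $E$ be the set of $z\in\Omega^*$ such that $\phi(z)\le c$ and $D(A,z)$ contains an antipodal continuum. Suppose that some accumulation point has an open neighborhood $U$ such that $E\cap U$ is covered by countably many closed sets, none of which contains a continuum. Then $\{x_i\}$ converges to a point of $\Omega^*$.

**Proof:** Otherwise $K$ is a continuum, and each of the closed sets meets $K$ in a nowhere dense subset of $K$. But $E$ contains a residual subset of $K$, and $K\cap U\neq\emptyset$. This contradicts Baire's theorem. □

Note that Meyer's theorem follows on choosing $U$ to contain only one stationary point. The KL test is the case $A\cap U=\emptyset$. The corollary also applies when $U$ contains continua of stationary points and $A$ accumulates at them.

**Example 1:** Let $G=\mathbb R^n$ and $\phi\in C^k$ with $k\ge2$. Consider steepest descent with the Armijo rule of [17]: $x_{i+1}=x_i-\tau\nabla\phi(x_i)$, where $\tau$ is the largest of $1,\frac12,\frac14,\dots$ giving a decrease of at least $\frac12\tau\|\nabla\phi(x_i)\|^2$. Along a bounded sequence these step-sizes are bounded away from $0$. We may therefore take $\delta=a\|\nabla\phi\|^2$ for some $a>0$, $\rho=\lambda=\|\nabla\phi\|$, and $\mu=\|\cdot\|$. Let $\psi(t)=-1/\log t$ on $(0,e^{-2})$, with $\psi(0)=0$.

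Suppose that the Taylor polynomial of order $k$ of $\phi-c$ at $z\in K$ is not zero, and let $H$ be its lowest homogeneous part, of degree $j$. If $\nabla H(e)\ne0$, then at a small distance $r$ from $z$, in directions near $e$, we have $\|\nabla\phi\|\ge C^{-1}r^{j-1}$ and $\phi-c\le Cr^j$. Since $\psi'(t)=1/(t\log^2t)$, such points are not in $A$. Hence $D(A,z)\subseteq\{\nabla H=0\}$.

For $n=2$ this set of directions is finite. Non-vanishing of a derivative is an open condition, so Theorem 2.4 shows that a bounded sequence in the plane converges if some derivative of positive order at most $k$ is non-zero at one accumulation point. □

Table 1 lists the results of this section and of those to follow.

**Table 1**

| Setting | Additional hypothesis | Conclusion |
|---|---|---|
| Meyer's hypotheses | No antipodal continuum in $D(A,z)$, for $z$ in a non-empty open part of $K$ | Convergence |
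| $C^\infty$ plus semi-algebraic objective, quadratic decrease, bounded iterates | No great semicircle of flat directions, for $z$ in a non-empty open part of $K$ | Convergence; exact for $n\ge3$ |
| Unconstrained $C^\infty$ objective, quadratic decrease | Formal critical locus of dimension at most one at some $z\in K$ | Finite length |

## 3. Steps Taken near a Curve

From now on $\phi=f+g$, where $f\in C^\infty(\mathbb R^n)$ and $g:\mathbb R^n\to\mathbb R\cup\{+\infty\}$ is proper, l.s.c. and semi-algebraic. (For instance, $g$ may be $0$ or the indicator function of a closed semi-algebraic feasible region.) With $\partial g$ denoting the limiting subdifferential, which has closed values, the optimality indicator is

$$s(x)=\inf\{\|\nabla f(x)+v\|\mid v\in\partial g(x)\}.$$

We call $\{x_i\}$ a *descent sequence* if $\phi(x_0)<\infty$ and there are $a>0$ and points $y_i\in\{x_i,x_{i+1}\}$ such that

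$$\phi(x_i)-\phi(x_{i+1})\ge a\,\varepsilon_i^2,\qquad\text{where }\ \varepsilon_i=\max\{\sigma_i,s(y_i)\}.\tag{3.1}$$

The choice $y_i=x_i$ covers (2.1) when $\delta$ and $\rho$ are positive multiples of $s^2$ and $s$, and $\mu$ is the norm. The choice $y_i=x_{i+1}$ covers the sufficient decrease and relative error conditions of [2]. If a descent sequence has an accumulation point, then $\phi(x_i)$ is bounded below, and so $\varepsilon_i\to0$.

The following facts about semi-algebraic sets will be used; see [6] and [11].

**(S1)** Sets defined from semi-algebraic data by first-order formulas are semi-algebraic. A semi-algebraic family of non-empty sets has a semi-algebraic selection.

**(S2)** In a semi-algebraic family, subsets of $\mathbb R$ have a bounded number of components. Likewise, for functions of one variable, the domain splits into a bounded number of points and of intervals on which the function is $C^1$ and monotone.

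**(S3)** A finite semi-algebraic function of $\eta>0$ is $O(\eta^{-q})$ as $\eta\to0$, for some $q$.

**(S4)** The domain of $g$ is a finite union of semi-algebraic $C^1$ manifolds on which $g$ is $C^1$, such that each $v\in\partial g(x)$ projects onto the gradient of $g$ along the manifold through $x$ [7, Proposition 4 and Corollary 9]. Consequently, along a semi-algebraic curve $\theta$ in the domain, for all but finitely many $t$ we have $(g\circ\theta)'(t)=\langle v,\theta'(t)\rangle$ for every $v\in\partial g(\theta(t))$.

The aim of this section is to sum the steps taken close to an arbitrary curve. As in Yomdin's work [23], $f$ will be replaced by Taylor polynomials on small balls. Estimating each size of $\varepsilon_i$ separately would give a bounded contribution from every size, and hence a divergent total. The next lemma supplies the missing summability by relating the two scales through an irrational exponent.

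**Lemma 3.1:** Let $\alpha(p,r,\varepsilon)$ be a semi-algebraic function on $\mathbb R^m\times(0,\infty)^2$ such that, for some $C_0>0$ and all $p,r$,

$$0\le\alpha\le C_0,\qquad\int_0^\infty\alpha(p,r,\varepsilon)\,\frac{d\varepsilon}{\varepsilon}\le C_0 .$$

If $d$ is irrational, then $\displaystyle\sup_p\int_0^\infty\alpha(p,r,r^d)\,\frac{dr}{r}<\infty$.

**Proof:** For $0<\eta\le C_0$, let $R(\eta)$ be the supremum of $1$ and of all ratios $\varepsilon_2/\varepsilon_1$ such that $\alpha(p,r,\cdot)\ge\eta$ on $[\varepsilon_1,\varepsilon_2]$ for some $p,r$. The integral bound gives $\log R(\eta)\le C_0/\eta$. Thus $R$ is finite, non-increasing and semi-algebraic. By (S3),

$$R(\eta)\le C\eta^{-q}\qquad(0<\eta\le C_0).\tag{3.2}$$

Describe the set $\{\alpha\ge\eta\}$ by sign conditions on finitely many polynomials in $(p,\eta,r,\varepsilon)$. Fix $p$ and $\eta$, and let $Q(r,\varepsilon)$ be the product of those polynomials that do not vanish identically in $(r,\varepsilon)$, an empty product being $1$. Then $Q\ne0$, and its degree is at most an integer $\Delta\ge1$ independent of $p$ and $\eta$. Away from the zeros of $Q$, the truth of $\alpha\ge\eta$ is locally constant.

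Suppose that $\alpha(p,r,r^d)\ge\eta$. By the definition of $R$, the inequality $\alpha(p,r,\cdot)\ge\eta$ fails somewhere on $[r^d,2R(\eta)r^d]$. Hence $Q(r,\varepsilon)=0$ for some $\varepsilon$ in that interval.

The polynomial $Q$ has at most $J=(\Delta+1)^2$ terms. At this zero, its largest term in absolute value is therefore at most $J$ times the next largest. Write these terms as $br^i\varepsilon^j$ and $b'r^{i'}\varepsilon^{j'}$. Taking logarithms gives

$$\Big|\log|b/b'|+\big(i-i'+d(j-j')\big)\log r\Big|\le\log J+\Delta\log(2R(\eta)).$$

Since $d$ is irrational, $|i-i'+d(j-j')|\ge\kappa$ for some $\kappa>0$ depending only on $d$ and $\Delta$. There are at most $J^2$ pairs of terms. The set $\{r\mid\alpha(p,r,r^d)\ge\eta\}$ therefore has measure at most

$$2J^2\kappa^{-1}\big(\log J+\Delta\log(2R(\eta))\big)$$

with respect to $dr/r$. By (3.2) this bound is integrable over $0<\eta\le C_0$, which proves the lemma. □

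Fix an integer $k$. For a polynomial $T$ of degree at most $k$, define the set of nearly critical values

$$W(T,z,r,\varepsilon)=\{T(x)+g(x)\mid \|x-z\|\le r,\ \ \|\nabla T(x)+v\|\le\varepsilon\text{ for some }v\in\partial g(x)\},$$

and let $V(T,z,r,\varepsilon)$ be its Lebesgue measure. These sets form a semi-algebraic family, the coefficients of $T$ being among the parameters. By (S2), each has at most $M$ components, for a fixed $M$.

**Lemma 3.2:** If $d$ is irrational, then

$$\sup_{T,z}\int_0^\infty\frac{V(T,z,r,r^d)}{r^{d+1}}\,\frac{dr}{r}<\infty .$$

**Proof:** We first use a curve of nearly least slope, as in [15] and [8]. Let

$$m(t)=\inf\{\varepsilon>0\mid t\in W(T,z,r,\varepsilon)\},$$

with $\inf\emptyset=\infty$. For $\beta>0$ and $m(t)<\infty$, choose $\theta(t)$ with $\|\theta(t)-z\|\le r$, $(T+g)(\theta(t))=t$, and

$$\|\nabla T(\theta(t))+v\|\le m(t)+\beta\quad\text{for some }v\in\partial g(\theta(t)).$$

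By (S1), the choice can be made semi-algebraic in $(T,z,r,\beta,t)$.

Each coordinate of $\theta$ ranges over an interval of length $2r$. Thus (S2) gives $\int\|\theta'\|\,dt\le C_0r$, with $C_0$ independent of the parameters. Differentiating $(T+g)(\theta(t))=t$ by (S4) gives $1\le(m(t)+\beta)\|\theta'(t)\|$ for all but finitely many $t$ in the domain of $\theta$. Integrating, letting $\beta\to0$, and using Tonelli's theorem, we obtain

$$\int_0^\infty V(T,z,r,\varepsilon)\,\frac{d\varepsilon}{\varepsilon^2}=\int\frac{dt}{m(t)}\le C_0r .$$

Since $V$ is non-decreasing in $\varepsilon$, it follows that $V\le C_0r\varepsilon$. Moreover $V$ is semi-algebraic, being the sum of the lengths of at most $M$ intervals. Lemma 3.1 now applies to $\alpha=V/(r\varepsilon)$. □

**Theorem 3.3:** Let $\{x_i\}$ be a descent sequence with an accumulation point. Let $\Gamma$ be any finite union of compact rectifiable curves, let $N\ge1$, and put

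$$I=\{i\mid\operatorname{dist}(y_i,\Gamma)^N\le\varepsilon_i\}.$$

Then $\sum_{i\in I}\varepsilon_i<\infty$.

**Proof:** Enlarging $\Gamma$, we may assume that $\Gamma=\gamma([0,L])$, where $\gamma$ is $1$-Lipschitz and $L\ge1$. Choose an irrational $d>N$ and an integer $k>d$. Let $T_z$ be the Taylor polynomial of $f$ of order $k$ at $z$. There are $C_1$ and $r_0\in(0,1)$ such that, whenever $z\in\Gamma$ and $\|x-z\|\le r\le r_0$,

$$|f(x)-T_z(x)|\le C_1r^{k+1},\qquad\|\nabla f(x)-\nabla T_z(x)\|\le r^d/2,\qquad r^{d/N}\le r/2.\tag{3.3}$$

For $0<r\le r_0$, let $I(r)=\{i\in I\mid r^d/4<\varepsilon_i\le r^d/2\}$. For $z\in\Gamma$, let $\nu(z,r)$ be the number of $i\in I(r)$ with $\|y_i-z\|\le r$.

For each index so counted, (3.3) shows that $\phi(y_i)$ is within $C_1r^{k+1}$ of $W(T_z,z,r,r^d)$. The intervals $(\phi(x_{i+1}),\phi(x_i))$ are disjoint. Each has $\phi(y_i)$ as an endpoint and has length at least $h=ar^{2d}/16$. Each therefore contains a subinterval of length $h$ lying within $C_1r^{k+1}+h$ of that set $W$. Consequently

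$$h\,\nu(z,r)\le V(T_z,z,r,r^d)+2M(C_1r^{k+1}+h),$$

and so

$$r^{d-1}\nu(z,r)\le C\left(\frac{V(T_z,z,r,r^d)}{r^{d+1}}+r^{k-d}+r^{d-1}\right).$$

Since $k>d>1$, Lemma 3.2 yields a constant $C_2$ such that

$$\int_0^{r_0}r^{d-1}\nu(z,r)\,\frac{dr}{r}\le C_2\qquad(z\in\Gamma).\tag{3.4}$$

We now average along the curve. If $i\in I(r)$, then $\operatorname{dist}(y_i,\Gamma)\le r^{d/N}\le r/2$. Hence $\|y_i-\gamma(u)\|\le r$ for all $u$ in an interval of length $r/2$. It follows that

$$\frac r2\,\#I(r)\le\int_0^L\nu(\gamma(u),r)\,du .$$

By (3.4) and Tonelli's theorem,

$$\int_0^{r_0}r^{d-1}\,\#I(r)\,dr\le2LC_2 .$$

An index $i\in I$ with $0<\varepsilon_i\le r_0^d/4$ belongs to $I(r)$ exactly when $2\varepsilon_i\le r^d<4\varepsilon_i$. It therefore contributes $2\varepsilon_i/d$ to the last integral. Only finitely many $\varepsilon_i$ exceed $r_0^d/4$, so the proof is complete. □

Note that no relationship between $\Gamma$ and the stationary points has been assumed.

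## 4. Convergence Theorems for Flat Directions

The set (2.2) involves the limiting value $c$ and an auxiliary function $\psi$. In the setting of Section 3, a test can be stated in terms of $s$ alone. Define

$$F_N(z)=D\big(\{x\mid s(x)\le\|x-z\|^N\},\,z\big),\qquad F(z)=\bigcap_{N=1}^\infty F_N(z).$$

The compact sets $F_N(z)$ decrease with $N$. The elements of $F(z)$ will be called the *flat directions* at $z$. A *great semicircle* is a set $\{e\cos t+e'\sin t\mid0\le t\le\pi\}$ with $e,e'$ orthonormal.

**Theorem 4.1:** Let $\{x_i\}$ be a bounded descent sequence for $\phi=f+g$. Either $\{x_i\}$ converges, or $K$ is a continuum and $F(z)$ contains a great semicircle for every $z$ in a residual subset of $K$.

**Proof:** Suppose that the sequence does not converge. Since $\sigma_i\to0$, the set $K$ is a continuum. We first divide a dense open part of $K$ into two pieces.

Let $\Sigma$ be the closure of the graph of $\partial g$. Since $s(y_i)\to0$ and $\|y_i-x_i\|\to0$, we have $(z,-\nabla f(z))\in\Sigma$ for all $z\in K$. The semi-algebraic set $\Sigma$ is a finite disjoint union of embedded $C^\infty$ manifolds $\Sigma_l$ [6]. The sets

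$$K_l=\{z\in K\mid(z,-\nabla f(z))\in\Sigma_l\}$$

are locally closed, so their boundaries relative to $K$ are nowhere dense.

For $z\in K$, let $m(z)$ be the least dimension of an embedded $C^\infty$ submanifold of $\mathbb R^n$ containing a neighborhood of $z$ in $K$. Then $m\ge1$, since $K$ has no isolated points, and $m(z')\le m(z)$ for $z'$ near $z$. Thus every non-empty open subset of $K$ contains a non-empty open subset on which $m$ is constant. If that constant is $1$, a smaller open subset lies in a smooth curve. It contains a continuum, hence an arc, and near an interior point of this arc $K$ coincides with the curve.

It follows that $K$ has a dense open subset $O_1\cup O_2$, with $O_1$ and $O_2$ open, such that:

1. near each point of $O_1$, the set $K$ coincides with a smooth embedded curve;
2. each point of $O_2$ has a neighborhood in $K$ that lies in one $K_l$, and on which $m$ is constant and at least $2$.

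*Points of $O_2$.* Let $z\in O_2$, and let $X$ be a manifold of dimension $m(z)$ containing a neighborhood of $z$ in $K$. Suppose that a smooth function $h$ on $X$ vanishes on $K$ near $z$. Its differential also vanishes on $K$ near $z$, for otherwise its zero set would locally be a manifold of smaller dimension containing $K$. Repeating this argument in local coordinates shows that all derivatives of $h$ vanish at $z$.

Let $H=0$ be local equations of full rank for $\Sigma_l$ near $(z,-\nabla f(z))$. Apply the preceding observation to the components of $H(x,-\nabla f(x))$, $x\in X$. For every $N$, the distance from $(x,-\nabla f(x))$ to $\Sigma_l$ is then $O(\|x-z\|^{N+1})$ as $x\to z$ in $X$. Since the graph of $\partial g$ is dense in $\Sigma$, for $x\ne z$ there are $x'$ and $v\in\partial g(x')$ with

$$\|x'-x\|+\|v+\nabla f(x)\|=O(\|x-z\|^{N+1}).$$

Hence $s(x')=O(\|x'-z\|^{N+1})$ and $\operatorname{dir}(x'-z)-\operatorname{dir}(x-z)\to0$. Thus $F(z)$ contains every unit tangent vector to $X$ at $z$. In particular, it contains a great circle.

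*Points of $O_1$.* Put $A_N=\{x\mid s(x)<\operatorname{dist}(x,K)^N\}$. This set is disjoint from $K$, and $D(A_N,z)\subseteq F_N(z)$ for $z\in K$.

Let $z\in O_1$, and let $\Gamma\subseteq K$ be a compact smooth arc that is a neighborhood of $z$ in $K$. Near $z$, the distances to $K$ and to $\Gamma$ agree. Suppose that $A_N$ missed a neighborhood of $z$. For all large $i$ with $x_i$ in a smaller neighborhood, we would then have

$$\operatorname{dist}(y_i,\Gamma)^N\le s(y_i)\le\varepsilon_i .$$

Theorem 3.3 and Lemma 2.1 would give convergence. Hence there are points $p_j\in A_N$ with $p_j\to z$.

Parametrize $\Gamma$ by arc length as $\gamma(u)$, with $\gamma(0)=z$ and $\gamma'(0)=e$. Let $\gamma(u_j)$ be a nearest point to $p_j$, at distance $h_j>0$. Then $u_j\to0$, and for large $j$ the vector $p_j-\gamma(u_j)$ is orthogonal to $\gamma'(u_j)$. Along a subsequence its direction tends to a unit vector $e'\perp e$. For each real $t$,

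$$\frac{p_j-\gamma(u_j-th_j)}{h_j}\to e'+te .$$

Thus $\Pi(A_N,z)$ contains every $\operatorname{dir}(e'+te)$. Being closed, it contains a great semicircle.

Now suppose that $z\in O_1$ also lies in the residual sets given by Lemma 2.2 for all the $A_N$. Then every $F_N(z)$ contains a great semicircle. A convergent subsequence of these semicircles has as its limit a great semicircle in $F(z)$. □

The following example shows that a single semicircle can be enough to prevent convergence.

**Example 2:** Let $n\ge3$, $g=0$, and $x=(\xi_1,\dots,\xi_n)$. For $\tau\ge1$, put

$$\gamma(\tau)=(\sin\tau,\ \tau^{-3/2},\ \tau^{-1},0,\dots,0),\qquad\omega(\tau)=\gamma(\tau+e^{-\tau})-\gamma(\tau),$$

$$Z(\tau)=\int_\tau^\infty\langle\omega(u),\gamma'(u)\rangle\,du .$$

All derivatives of $\gamma$ are bounded, and $\omega(\tau)=e^{-\tau}\int_0^1\gamma'(\tau+ue^{-\tau})\,du$. Thus $\omega$, $Z$ and all their derivatives are $O(e^{-\tau})$.

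Let $\chi$ be smooth, equal to $1$ on $(-\infty,\frac12]$ and to $0$ on $[\frac34,\infty)$. Define

$$q(x)=\chi(\xi_3)\Big[Z(1/\xi_3)-\big\langle\omega(1/\xi_3),\,x-\gamma(1/\xi_3)\big\rangle\Big]\qquad(0<\xi_3<1),$$

and $q=0$ elsewhere. Then $q$ is $C^\infty$, and all its derivatives vanish where $\xi_3=0$. Let

$$f=P+q,\qquad P(x)=(\xi_2^2-\xi_3^3)^2+\sum_{j\ge4}\xi_j^2 .$$

Both $P$ and $\nabla P$ vanish on $\gamma$. Since $Z'=-\langle\omega,\gamma'\rangle$, for $\tau>2$ we have

$$f(\gamma(\tau))=Z(\tau),\qquad\nabla f(\gamma(\tau))=-\omega(\tau).$$

Hence, if $\tau_0>2$ and $\tau_{i+1}=\tau_i+e^{-\tau_i}$, the points $x_i=\gamma(\tau_i)$ satisfy $x_{i+1}=x_i-\nabla f(x_i)$.

Put $h=e^{-\tau_i}$. On $[\tau_i,\tau_{i+1}]$ we have $\gamma'=\gamma'(\tau_i)+O(h)$ and $\omega=h\gamma'(\tau_i)+O(h^2)$. Therefore both $f(x_i)-f(x_{i+1})$ and $\|\nabla f(x_i)\|^2$ equal

$$h^2\|\gamma'(\tau_i)\|^2+O(h^3).$$

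Since $\|\gamma'(\tau_i)\|\ge\tau_i^{-2}$, their ratio tends to $1$. For large $\tau_0$, the Armijo rule of Example 1 thus accepts the unit step at every iteration. As $\tau_i\to\infty$ and $\tau_{i+1}-\tau_i\to0$, the sequence is bounded and $K=[-1,1]\times\{0\}$.

At $z\in K$, the flat directions of $f$ are those of $P$. Consider points at a small distance $r$ from $z$, in directions near $e$.

- If $e_j\ne0$ for some $j\ge4$, then $|\partial_jP|\ge r/C$.
- If $e_2\ne0$, then $|\partial_2P|\ge r^3/C$.
- If $e_3<0$, then $|\partial_3P|\ge r^5/C$.

Hence $F(z)$ is contained in the great semicircle $\{(\cos t,0,\sin t,0,\dots,0)\mid0\le t\le\pi\}$. □

**Theorem 4.2:** Let $n\ge3$, and let $S$ be any subset of the unit sphere. The following are equivalent.

(a) $S$ contains no great semicircle.

(b) For every $\phi=f+g$ as in Section 3, every bounded descent sequence with $F(z)\subseteq S$ at each of its accumulation points converges.

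(c) For every $f\in C^\infty(\mathbb R^n)$, with $g=0$, every bounded Armijo steepest descent sequence with $F(z)\subseteq S$ at each of its accumulation points converges.

**Proof:** Theorem 4.1 shows that (a) implies (b). Bounded Armijo sequences satisfy (3.1), so (b) implies (c). If (a) fails, an orthogonal change of variables carries the semicircle of Example 2 into $S$, and (c) fails. □

## 5. A Condition on the Taylor Series

The results of Sections 2 and 4 give convergence, but do not bound the length of the sequence. We now obtain finite length from a condition at a single point.

We say that $f$ satisfies *condition (T) at $z$* if there is a non-constant affine function $\ell$, vanishing at $z$, such that the Taylor series of

$$\ell,\ \partial_1f,\ \dots,\ \partial_nf$$

generate an ideal of finite codimension in $\mathbb R[[x-z]]$. Equivalently, the quotient by the partial derivatives alone is zero or has Krull dimension at most one. This is what is meant by a complex formal critical locus of dimension at most one. When (T) holds, it can be verified from finitely many derivatives at $z$.

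Two published results will be needed. Let $\mathcal E_n$ be the ring of $C^\infty$ germs at $0\in\mathbb R^n$.

- *Malgrange's preparation theorem* [12, Ch. IV]. If $\mathcal M$ is a finitely generated $\mathcal E_n$-module and $\mathcal M/\xi_1\mathcal M$ has finite dimension over $\mathbb R$, then $\mathcal M$ is finitely generated over the ring $\mathcal E_1$ of germs in $\xi_1$.
- *Regularity of roots.* The complex roots of a monic polynomial with coefficients in $C^\infty([-b,b])$ can be labelled continuously [14, Theorem II.5.2]. Every continuous root is absolutely continuous on $(-b,b)$ [21, Theorem 1].

**Theorem 5.1:** Let $f\in C^\infty(\mathbb R^n)$, and let $g$ be the indicator function of a convex polyhedron $G$, possibly $\mathbb R^n$. Let $\{x_i\}$ be a descent sequence with an accumulation point $z$. Suppose that, for each face of $G$ of positive dimension containing $z$ (including $G$ itself), the restriction of $f$ to the affine hull of that face satisfies (T) at $z$. Then

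$$\sum_i\big(\sigma_i+s(y_i)\big)<\infty,$$

and $x_i$ converges to $z$, which is stationary.

**Proof:** We first show that (T) provides a finite union $\Gamma$ of compact rectifiable curves and an integer $N\ge1$ such that

$$\operatorname{dist}(x,\Gamma)^N\le C\|\nabla f(x)\|\qquad\text{near }z.\tag{5.1}$$

If $\nabla f(z)\ne0$, take $\Gamma=\{z\}$. Otherwise choose coordinates with $z=0$ and $\ell=\xi_1$. Let $\mathcal J=(\partial_1f,\dots,\partial_nf)\subseteq\mathcal E_n$, and let $\mathfrak m$ be the maximal ideal of $\mathcal E_n$.

By (T) and Taylor's theorem, $\mathfrak m^j\subseteq\mathcal J+(\xi_1)+\mathfrak m^{j+1}$ for some $j$. Nakayama's lemma gives $\mathfrak m^j\subseteq\mathcal J+(\xi_1)$. By the preparation theorem, $\mathcal E_n/\mathcal J$ is generated over $\mathcal E_1$ by finitely many elements, say $N$.

Apply the Cayley–Hamilton theorem to multiplication by $\xi_l$, for $l=2,\dots,n$. This gives polynomials $Q_l(\xi_1,\cdot)$, monic of degree $N$ and with coefficients smooth in $\xi_1$, such that $Q_l(\xi_1,\xi_l)\in\mathcal J$. Hence, near $0$,

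$$|Q_l(\xi_1,\xi_l)|\le C\|\nabla f(x)\| .$$

On a small compact interval about $0$, the roots $\zeta_{l,1},\dots,\zeta_{l,N}$ of $Q_l$ may be taken absolutely continuous. Let $\Gamma$ be the union of the finitely many rectifiable curves

$$u\mapsto\big(u,\ \operatorname{Re}\zeta_{2,j_2}(u),\ \dots,\ \operatorname{Re}\zeta_{n,j_n}(u)\big).$$

Factoring $Q_l$ gives

$$\min_j|\xi_l-\operatorname{Re}\zeta_{l,j}(\xi_1)|^N\le|Q_l(\xi_1,\xi_l)|,$$

which proves (5.1).

Every $x\in G$ near $z$ lies in the relative interior of a face containing $z$. The normal cone to $G$ at $x$ is orthogonal to that face. Thus $s(x)$ is at least the norm of the gradient of $f$ along the face.

Apply (5.1) in the affine hull of each such face of positive dimension. Let $\Gamma$ now be the union of the resulting curves and the point $z$, and let $N$ be the largest exponent. Since $\operatorname{dist}(x,\Gamma)\to0$ as $x\to z$, we obtain

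$$\operatorname{dist}(x,\Gamma)^{N+1}\le s(x)\qquad\text{for }x\in G\text{ near }z .$$

Theorem 3.3 therefore gives $\sum_{x_i\in U}\varepsilon_i<\infty$ for a small neighborhood $U$ of $z$. By Lemma 2.1, $x_i\to z$, so this sum omits only finitely many terms. Finally, $s(z)=0$ because the normal cone mapping of $G$ has a closed graph. □

**Example 3:** Condition (T) holds at a stationary point whose Hessian has rank at least $n-1$: choose $\ell$ not to vanish on any non-zero vector in the kernel. For $n=2$, it holds whenever the Taylor series is not constant: choose $\ell$ so that the series is not constant on the line $\ell=0$.

In particular, (T) holds at the origin for

$$f(\xi_1,\xi_2)=\xi_2^4+b(\xi_1),$$

whatever the smooth function $b$ may be. Choose $b$ to vanish to infinite order at $0$, to equal $e^{-1/\xi_1}$ for $\xi_1>0$, and to be constant and positive on each of a sequence of intervals approaching $0$ from the left.

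The Hessian at the origin is then zero. Every neighborhood of the origin contains a continuum of stationary points with values above $f(0)$. Thus isolation fails at the origin, and so does the KL inequality for every $\psi$. Nevertheless, every descent sequence accumulating at the origin has finite length. □

In Example 2, the formal critical locus at each accumulation point is the surface $\xi_2^2=\xi_3^3$, $\xi_4=\dots=\xi_n=0$. Thus, for $n\ge3$, dimension one cannot be replaced by dimension two in Theorem 5.1, even if only convergence is sought.

## 6. Conclusions

Under Meyer's hypotheses, the requirement that stationary points be isolated can be replaced by a separation requirement on the directions in which a KL-type inequality fails. For quadratic decrease and objectives that are $C^\infty$ plus semi-algebraic, the obstruction among flat directions is a great semicircle, and for $n\ge3$ this description is exact. For smooth objectives, a formal critical locus of dimension at most one gives finite length, and the same is true over a polyhedron when the condition holds on the faces through an accumulation point.

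The exactness in Theorem 4.2 concerns tests based on a prescribed set of flat directions. An individual sequence may converge even when all directions are flat. No rates of convergence of the iterates have been obtained.

## References

1. P.-A. Absil, R. Mahony and B. Andrews, Convergence of the iterates of descent methods for analytic cost functions, *SIAM J. Optim.* 16 (2005), 531–547.
2. H. Attouch, J. Bolte and B. F. Svaiter, Convergence of descent methods for semi-algebraic and tame problems, *Math. Program.* 137 (2013), 91–129.
3. G. C. Bento, B. S. Mordukhovich, T. S. Mota and Yu. Nesterov, Convergence of descent optimization algorithms under Polyak–Łojasiewicz–Kurdyka conditions, arXiv:2407.00812.
4. M. Besançon and T. Q. Le, On the iterate convergence of AdaGrad for generalized smooth convex optimization, arXiv:2608.00482.
5. S. P. Bhat and D. S. Bernstein, Nontangency-based Lyapunov tests for convergence and stability in systems having a continuum of equilibria, *SIAM J. Control Optim.* 42 (2003), 1745–1775.
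6. J. Bochnak, M. Coste and M.-F. Roy, *Real Algebraic Geometry*, Springer, 1998.
7. J. Bolte, A. Daniilidis, A. Lewis and M. Shiota, Clarke subgradients of stratifiable functions, *SIAM J. Optim.* 18 (2007), 556–572; arXiv:math/0601530.
8. J. Bolte, A. Daniilidis, O. Ley and L. Mazet, Characterizations of Łojasiewicz inequalities: subgradient flows, talweg, convexity, *Trans. Amer. Math. Soc.* 362 (2010), 3319–3363.
9. P. Brunovský and P. Poláčik, On the local structure of ω-limit sets of maps, *Z. Angew. Math. Phys.* 48 (1997), 976–986.
10. G. Choquet, Convergences, *Ann. Univ. Grenoble* 23 (1947–48), 57–112.
11. L. van den Dries, *Tame Topology and O-minimal Structures*, Cambridge University Press, 1998.
12. M. Golubitsky and V. Guillemin, *Stable Mappings and Their Singularities*, Springer, 1973.
13. J. K. Hale and G. Raugel, Convergence in gradient-like systems with applications to PDE, *Z. Angew. Math. Phys.* 43 (1992), 63–124.
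14. T. Kato, *Perturbation Theory for Linear Operators*, 2nd ed., Springer, 1976.
15. K. Kurdyka, On gradients of functions definable in o-minimal structures, *Ann. Inst. Fourier* 48 (1998), 769–783.
16. K. Kurdyka, T. Mostowski and A. Parusiński, Proof of the gradient conjecture of R. Thom, *Ann. of Math.* 152 (2000), 763–792.
17. R. R. Meyer, A comparison of the forcing function and point-to-set mapping approaches to convergence analysis, Computer Sciences Technical Report 259, University of Wisconsin–Madison, 1975.
18. J. J. Moré and D. C. Sorensen, Computing a trust region step, *SIAM J. Sci. Statist. Comput.* 4 (1983), 553–572.
19. S. B. Nadler, Jr., *Continuum Theory: An Introduction*, Marcel Dekker, 1992.
20. A. M. Ostrowski, *Solution of Equations and Systems of Equations*, Academic Press, 1966.
21. A. Parusiński and A. Rainer, Optimal Sobolev regularity of roots of polynomials, *Ann. Sci. Éc. Norm. Supér.* 51 (2018), 1343–1387; arXiv:1506.01512.
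22. S. Shi, Choquet theorem and nonsmooth analysis, *J. Math. Pures Appl.* 67 (1988), 411–432.
23. Y. Yomdin, The geometry of critical and near-critical values of differentiable mappings, *Math. Ann.* 264 (1983), 495–515.

## Appendix

### A Comparison with the Isolation Theorems

Meyer's Theorem 2.4 concludes that $K$ is a point or a continuum. Theorem 2.4 above adds a geometric restriction on the second alternative, under the hypotheses of his Corollary 2.5 with isolation removed.

The set $\Omega^*$ is closed, by null-continuity. Corollary 2.5 above therefore also covers the case in which $\Omega^*$ contains no continuum, which is the hypothesis of [17, Theorem 4.2]. For unconstrained $C^\infty$ objectives, Theorem 5.1 replaces the non-singular Hessians of [17, Example 3] by condition (T) at one accumulation point, and strengthens convergence to finite length.

### A Comparison with the Kurdyka–Łojasiewicz Theorems

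Let $\delta=a\|\nabla\phi\|^2$ and $\lambda=b\|\nabla\phi\|$. If the KL inequality $\psi_0'(\phi-c)\|\nabla\phi\|\ge1$ holds near an accumulation point, wherever $0<\phi-c<\eta$, then the choice $\psi=(b/a)\psi_0$ makes $A$ empty there. Corollary 2.5 thus includes the KL convergence statement for these sequences. It permits the inequality to fail at points accumulating at every point of $K$. The telescoping estimate in the proof of Theorem 2.4 is the standard one of [1] and [2].

Theorems 4.1 and 5.1 do not contain the KL theorems, since an analytic function may have a large critical set. They apply to objectives that those theorems exclude. Example 3 shows that the finite length conclusion of [2] can be obtained with no KL inequality at the limit.

### Other Approaches to Non-isolated Stationary Points

Hale and Raugel [13] and Brunovský and Poláčik [9] obtain convergence of orbits when the linearization has at most one neutral direction. For gradient systems this corresponds to a Hessian of rank at least $n-1$. Their results extend to infinite dimensions, while ours do not. In $\mathbb R^n$, condition (T) allows the Hessian to vanish entirely, and descent sequences need not be orbits of a map. The idea of exploiting the structure of a hypothetical continuum of limit points, used in Theorem 4.1, comes from this line of work.

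Bhat and Bernstein [5] also use tangent cones to prove convergence. Their condition concerns the directions of a vector field relative to its equilibria. Ours concerns the directions, seen from an accumulation point, of the points at which an inequality fails.

The use of Taylor polynomials to measure nearly critical values is due to Yomdin [23], and the curve in Lemma 3.2 is the "talweg" of [15] and [8]. The choice of an irrational exponent was suggested by the finiteness and rationality of the characteristic exponents in [16]. Example 2 belongs to the same family as the non-convergent examples in [1] and [4]. Its additional feature is that its flat directions are confined to one semicircle, which is what makes Theorem 4.2 exact.
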